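\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bN}{\bm{N}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{\textup{(C$_{#1}$)}}
\newcommand{\Bs}{\textup{(B$^*$)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{desA}{Desideratum (A)}
\newtheorem*{desB}{Desideratum (B)}
\newtheorem*{desBs}{Desideratum (B$^*$)}
\newtheorem*{conC}{Condition (C$_\delta$)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Trouble in small doses: A sharp threshold for dependence across two heterogeneous populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

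\begin{document}
\maketitle

\begin{abstract}
Forecasting the genetic variants that two populations will share calls for a joint model of their variant frequencies. Shen, Masoero, Schraiber and Broderick proved that a Poisson point process prior whose rate measure factorizes exactly cannot give finitely many variants per sample and infinitely many per population. We determine how close to factorization any prior can come. Let $S$ be the number of shared variants at a given pair of sample sizes, and let $\Delta$ be the Kolmogorov distance between the joint distribution of their discovery times and the product of its marginals. For every prior, Poisson or not, with finitely many variants per sample and infinitely many shared variants, we prove that $\limsup \Delta\log S\ge e^{-2}$ almost surely. More precisely, for continuous nonincreasing $\delta(r)\asymp 1/r$, some such prior has $\Delta\le\delta(\log S)$ for all large $S$ if and only if $\int^\infty\exp(-e^2\int^r\delta)\,\de r<\infty$. When the integral converges, a Poisson prior with three-parameter beta process marginals suffices. Finally, suppose the two populations and their overlap grow with power-law exponents $\sigma_1,\sigma_2$ and $\sigma$. Then the optimal constant rises to $(1+\kappa)e^{-2}$, where $(\sigma/\sigma_1)^\kappa+(\sigma/\sigma_2)^\kappa=1$.
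\end{abstract}

\section{Introduction}

Sequencing studies often draw on several groups at once, such as different ancestries or different types of tumor. An experimenter planning such a study wants to know how many new variants to expect, and how many of them will turn up in more than one group. For a single population, Bayesian nonparametric predictors built on the three-parameter beta process (3BP) are tractable and capture the power-law growth seen in data \citep{TG,BJP,Masoero}. For two populations, the modeler must also say how the frequency of a variant in one population relates to its frequency in the other. The simplest answer is that the two are unrelated.

\citet[Theorem 1]{Shen} ruled out one form of this answer. Suppose the frequency pairs form a Poisson point process whose rate measure is a product. Then either a sample carries infinitely many variants, or some population runs out of variants. Later models for grouped data keep a factorized form and work with a finite, random number of features \citep{Ghilotti,Stolf}. A related obstruction is known for L\'evy and exponent measures. Under an explosiveness assumption, independence on every product set away from the origin confines the measure to the axes \citep{EIS}, and it is equivalent to independence of the projected Poisson processes \citep{BaiRouth}. These obstructions concern exact factorization or exact independence. They leave open whether a modeler can escape by dropping the Poisson assumption, or by allowing dependence that fades as data accumulate. In copula theory, \citet{CJ} study limits of dependence under truncation of a probability distribution. We know of no earlier result that identifies the least dependence compatible with an infinite shared pool.

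In this work we identify it. We measure dependence by a classical statistic of the observed data (Section~\ref{sec:setup}) and allow a completely arbitrary prior on the frequencies (Section~\ref{sec:framework}). We prove that positive dependence of size $e^{-2}/\log S$, where $S$ counts the shared variants, recurs at arbitrarily large sample sizes (Section~\ref{sec:fails}). The theorem of \citet{Shen} corresponds to the case of zero dependence. We then construct priors showing that our bound is sharp, down to an exact integral test (Section~\ref{sec:model}). Last, we find the optimal constant when the variant counts must follow given power laws (Section~\ref{sec:power}).

\section{Problem setup}\label{sec:setup}

We use the notation of \citet{Shen}. For population $p\in\{1,2\}$, let $x_{p,n,\ell}\in\{0,1\}$ indicate whether sample $n$ carries variant $\ell$. The \emph{discovery time} of variant $\ell$ in population $p$ is $\tau_{p,\ell}:=\inf\{n\ge1:x_{p,n,\ell}=1\}$. For sample sizes $\bN=(N_1,N_2)\in\NN_0^2$, the numbers of observed and of shared variants are
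\[
 U_p(N_p):=\#\{\ell:\tau_{p,\ell}\le N_p\},\qquad
 S(\bN):=\#\{\ell:\tau_{1,\ell}\le N_1,\ \tau_{2,\ell}\le N_2\}.
\]
Vectors are ordered coordinatewise, and $a\asymp b$ means that $a/b$ stays between two positive constants.

Let $H$ be a nonnegative nondecreasing function on a product of two subsets of $\R$. For $\bM\le\bN$ in its domain with $H(\bN)>0$, put
\begin{equation}\label{eq:D}
 D_H(\bM,\bN):=\frac{H(M_1,M_2)}{H(\bN)}-\frac{H(M_1,N_2)}{H(\bN)}\cdot\frac{H(N_1,M_2)}{H(\bN)},
\end{equation}
and
\[
 \Delta_H^+(\bN):=\sup_{\bM\le\bN}D_H(\bM,\bN),\qquad
 \Delta_H(\bN):=\sup_{\bM\le\bN}|D_H(\bM,\bN)|.
\]
Thus $0\le\Delta_H^+\le\Delta_H$, and both vanish if $H(\bN)=H_1(N_1)H_2(N_2)$.

Our main example is $H=S$. Pick one of the $S(\bN)$ shared variants uniformly at random. Then $D_S(\cdot,\bN)$ is the joint distribution function of its two discovery times minus the product of the marginal distribution functions. So $\Delta_S(\bN)$ is the Kolmogorov-type independence statistic of \citet{BKR}. The one-sided version $\Delta_S^+(\bN)$ records only positive dependence, that is, an excess of variants found early in both populations. We write $\limsup_{S(\bN)\to\infty}$ for the limit, as $r\to\infty$, of the supremum over all $\bN$ with $S(\bN)\ge r$.

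\section{A Bayesian framework with an arbitrary prior}\label{sec:framework}

Let $\Theta=((\theta_{1,\ell},\theta_{2,\ell}))_{\ell\ge1}$ be a random sequence of frequency pairs in $[0,1]^2$. We study the model
\begin{equation}\label{eq:model}
\begin{aligned}
 \Theta&\sim\Pi &&\text{(Prior)}\\
 x_{p,n,\ell}\mid\Theta&\sim\mathrm{Bernoulli}(\theta_{p,\ell}),\ \text{independently over }p,n,\ell. &&\text{(Likelihood)}
\end{aligned}
\end{equation}
The law $\Pi$ is unrestricted. Hierarchical priors, priors with random hyperparameters, non-Poisson point processes and fixed frequencies are all included.

\citet{Shen} take $\Pi=\mathrm{PPP}(\nu)$, the Poisson point process with rate measure $\nu$. In that case $S(\bN)$ is Poisson distributed, with mean
\begin{equation}\label{eq:mean}
 \E S(\bN)=\int\prod_{p=1}^2\bigl(1-(1-\theta_p)^{N_p}\bigr)\,\nu(\de\bm\theta).
\end{equation}
For population $p$ alone, a standard choice of rate measure is that of the 3BP,
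\begin{equation}\label{eq:3bp}
 \mu_p(\de\theta)=\alpha_p\,\theta^{-1-\sigma_p}(1-\theta)^{c_p+\sigma_p-1}\,\de\theta,
 \qquad \alpha_p>0,\quad \sigma_p\in(0,1),\quad c_p>-\sigma_p .
\end{equation}

\section{Approximate factorization fails for every prior}\label{sec:fails}

We start from the two requirements of \citet{Shen}.

\begin{desA}
No sample carries infinitely many variants: $\sum_\ell x_{p,n,\ell}<\infty$ for all $p,n$.
\end{desA}

\begin{desB}
Neither population runs out of variants: $U_p(n)\to\infty$ for $p=1,2$.
\end{desB}

Two independent 3BPs with disjoint sets of variants meet both requirements, but they share nothing. Once general priors are allowed, the relevant form of (B) is therefore the following.

\begin{desBs}
The shared variants do not run out: $S(n,n)\to\infty$.
\end{desBs}

For product rate measures satisfying (A), we will see that (B) and \Bs{} coincide.

We next relax factorization. Call $\delta:[1,\infty)\to(0,\infty)$ a \emph{gauge} if it is continuous and nonincreasing and $\delta(r)\asymp1/r$. Define
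\begin{equation}\label{eq:I}
 I(\delta):=\int_1^\infty\exp\Bigl(-e^2\int_1^r\delta(u)\,\de u\Bigr)\de r .
\end{equation}

\begin{conC}
A function $H$ satisfies \cond{\delta} if there is an $r_0\ge1$ such that
\[
 \Delta_H^+(\bN)\le\delta(\log H(\bN))\quad\text{whenever }\log H(\bN)\ge r_0 .
\]
\end{conC}

The condition places no limit on negative dependence. When $H=S$, the threshold $r_0$ may be random.

\begin{theorem}\label{thm:main}
Take the model \eqref{eq:model} with any prior, and let $\delta$ be a gauge with $I(\delta)=\infty$. Almost surely on the event that Desiderata \textup{(A)} and \Bs{} hold, $S$ violates Condition \cond{\delta}. In particular, almost surely on that event,
\[
 \limsup_{S(\bN)\to\infty}\ \Delta_S^+(\bN)\,\log S(\bN)\ \ge\ e^{-2}.
\]
\end{theorem}

The last assertion is the case $\delta(r)=e^{-2}/r$. Behind the theorem lies a deterministic fact.

\begin{proposition}\label{prop:det}
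Let $\delta$ be a gauge with $I(\delta)=\infty$. Let $H$ be nonnegative, nondecreasing and unbounded, and of one of the following two types.
\begin{itemize}
\item[(a)] $H$ is continuous on $[0,\infty)^2$ and bounded on each horizontal and each vertical line.
\item[(b)] $H$ is defined on $\NN_0^2$ and vanishes on the axes. For some $L<\infty$, raising one argument by $1$ raises $H$ by at most $L$.
\end{itemize}
Then $H$ violates Condition \cond{\delta}.
\end{proposition}

Type (a) applies directly to a rate measure, through $H(s,t)=\nu([e^{-s},1]\times[e^{-t},1])$, if its marginals are atomless and finite away from zero. Type (b) applies to $H=\E S$ whenever the expected number of variants per sample is bounded. This statement about means needs neither exchangeability of samples nor independence across variants.

Proposition~\ref{prop:det} contains Theorem 1 of \citet{Shen}. Under $\mathrm{PPP}(\nu)$ all the relevant counts are Poisson. Hence (A) means $\int\theta_p\,\de\nu<\infty$ for both $p$, (B) means $\nu(\theta_p>0)=\infty$ for both $p$, and \Bs{} means $\nu((0,1]^2)=\infty$. Suppose $\nu=\nu_1\otimes\nu_2$ satisfies (A) and (B). By (B), both factors charge $(0,1]$. By (A), both then have finite mass at $0$. By (B) again, one has infinite mass on $(0,1]$, so \Bs{} holds. Thus $\E S$ is unbounded and of type (b). But \eqref{eq:mean} gives $\Delta_{\E S}\equiv0$, a contradiction. With more than two populations, our results apply to each pair.

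Appendix~\ref{app:lower} proves both results. The following heuristic explains the form of \eqref{eq:I}. Suppose that $f=\log H$ is smooth and that $f_{st}=\eps(f)f_sf_t$ for a small function $\eps$. Here $1+\eps$ is the cross-ratio of \citet{Clayton} and \citet{Oakes}. If the last two ratios in \eqref{eq:D} are $e^{-a}$ and $e^{-b}$, then $D_H\approx\eps\,ab\,e^{-a-b}$. This expression peaks at $a=b=1$ with value $\eps/e^2$. Now choose $h$ with $h''=-\eps h'$, so that $h(f)$ is a sum of a function of $s$ and a function of $t$. This substitution is classical. It underlies Archimedean dependence models \citep{Oakes}, and it is Nirenberg's device for linearizing a wave equation \citep[see][]{Klainerman}. A sum of this kind that is bounded on every line is bounded. So $H$ can be unbounded only if $h$ is bounded, which for $\eps=e^2\delta$ says that $I(\delta)<\infty$.

Condition \cond{\delta}, however, gives no control of derivatives. The proof instead shows that it yields the needed inequality for $h(f)$ on rectangles with $a,b\approx1$. It then assembles large rectangles from these with no accumulated loss.

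\begin{remark}[Unbalanced sample sizes are needed]\label{rem:balanced}
Proposition~\ref{prop:det} fails if one looks only at $N_1=N_2$. Let $\nu_0$ have density $(\theta_1\theta_2)^{-5/4}$, and let $\nu$ be its restriction to $\{\theta_1^2\le\theta_2,\ \theta_2^2\le\theta_1\}$. Then $\nu$ satisfies (A) and \Bs. For $\nu_0$, the integral \eqref{eq:mean} factorizes and has order $n^{1/2}$ at $(n,n)$. At any $\bM\le(n,n)$, the restriction changes it by at most $8\int_0^1\min(1,n\theta)\theta^{-11/8}\de\theta=O(n^{3/8})$. Hence $\Delta_{\E S}(n,n)=O(n^{-1/8})$ under $\nu$.
\end{remark}

\section{A model at the threshold}\label{sec:model}

We now show that the hypothesis $I(\delta)=\infty$ cannot be weakened. This remains so within Poisson priors, and even if each population must separately follow a prescribed 3BP.

Let $\eps:\R\to[0,\infty)$ be continuous. Suppose that, for some $\lambda>0$ and all $r\in\R$,
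\begin{equation}\label{eq:eps}
 \eps(r)\le\frac{\lambda}{1+|r|}
 \qquad\text{and}\qquad
 g(r):=\int_r^\infty\exp\Bigl(-\int_1^u\eps(v)\,\de v\Bigr)\de u<\infty .
\end{equation}
Then $g$ is a convex decreasing bijection from $\R$ onto $(0,\infty)$. Put
\[
 \varphi(s,t):=g^{-1}\bigl(g(s)+g(t)\bigr),\qquad K(s,t):=e^{\varphi(s,t)}.
\]
Given $\mu_1,\mu_2$ as in \eqref{eq:3bp}, let $T_p(\theta):=\mu_p([\theta,1))$ and define $\nu_\eps$ on $(0,1)^2$ by
\begin{equation}\label{eq:nu}
 \nu_\eps\bigl([\theta_1,1)\times[\theta_2,1)\bigr):=K\bigl(\log T_1(\theta_1),\log T_2(\theta_2)\bigr).
\end{equation}
This coupling is an Archimedean L\'evy copula \citep{KT} written in logarithmic coordinates. L\'evy copulas have been used before to build dependent nonparametric priors \citep[e.g.,][]{LL}. What we add is the choice of generator, together with the next estimate. It holds for the realized data, simultaneously over all pairs of sample sizes. Write $s_p(n):=\log(\alpha_pn^{\sigma_p}/\sigma_p)$.

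\begin{proposition}\label{prop:upper}
Equation \eqref{eq:nu} defines a measure with a positive density and with marginals $\mu_1,\mu_2$. Under the prior $\mathrm{PPP}(\nu_\eps)$, the following statements hold almost surely. Desiderata \textup{(A)}, \textup{(B)} and \Bs{} are satisfied. There are finite $C$ and $r_0$ such that, for every $\bN$ with $r:=\log S(\bN)\ge r_0$,
\[
 \bigl|r-\varphi(s_1(N_1),s_2(N_2))\bigr|\le C
 \qquad\text{and}\qquad
 \Delta_S(\bN)\le e^{-2}\max_{|u-r|\le\sqrt r}\eps(u)+Cr^{-3/2}.
\]
\end{proposition}

Taking $\eps$ slightly below $e^2\delta$ gives the converse of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
Let $\delta$ be a gauge with $I(\delta)<\infty$, and take any $\mu_1,\mu_2$ as in \eqref{eq:3bp}. There is a rate measure $\nu$ with marginals $\mu_1,\mu_2$ such that, almost surely under $\mathrm{PPP}(\nu)$, Desiderata \textup{(A)}, \textup{(B)} and \Bs{} hold and
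\[
 \Delta_S(\bN)\le\delta(\log S(\bN))\quad\text{whenever $S(\bN)$ is sufficiently large.}
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}. Theorem~\ref{thm:main} bounds the one-sided statistic from below, and Theorem~\ref{thm:converse} bounds the two-sided statistic from above. The two statistics therefore have the same threshold.

\begin{corollary}[Integral test]
Let $\delta$ be a gauge. Some prior makes \textup{(A)}, \Bs{} and Condition \cond{\delta} for $S$ hold together with positive probability if and only if $I(\delta)<\infty$. In that case some Poisson prior makes them hold almost surely.
\end{corollary}

For example, $\delta(r)=\beta/r$ is attainable exactly when $\beta>e^{-2}$. At the next order, a gauge equal to $e^{-2}r^{-1}(1+\beta/\log r)$ for large $r$ is attainable exactly when $\beta>1$.

\section{Power laws for the number of shared variants}\label{sec:power}

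Desideratum \Bs{} lets the overlap grow arbitrarily slowly. In applications one may want it to follow a power law, as the single-population counts do under the 3BP. Faster sharing forces more dependence, and the next result gives the exact amount.

\begin{theorem}\label{thm:power}
Fix $\sigma_1,\sigma_2\in(0,1]$ and $0<\sigma<\min\{\sigma_1,\sigma_2\}$. Let $\kappa>0$ be the unique solution of
\[
 (\sigma/\sigma_1)^\kappa+(\sigma/\sigma_2)^\kappa=1 .
\]
\textbf{Lower bound.} Take the model \eqref{eq:model} with any prior. Consider the event that \textup{(A)} holds and
\begin{equation}\label{eq:exponents}
 \limsup_{n\to\infty}\frac{\log U_p(n)}{\log n}\le\sigma_p\quad(p=1,2),
 \qquad
 \limsup_{n\to\infty}\frac{\log S(n,n)}{\log n}\ge\sigma .
\end{equation}
Almost surely on this event,
\[
 \limsup_{S(\bN)\to\infty}\Delta_S^+(\bN)\log S(\bN)\ge(1+\kappa)e^{-2}.
\]
\textbf{Attainment.} Let $\sigma_1,\sigma_2<1$, and take any $\mu_1,\mu_2$ as in \eqref{eq:3bp} with these exponents. There is a Poisson prior with marginals $\mu_1,\mu_2$ under which, almost surely, $U_p(n)\asymp n^{\sigma_p}$ and $S(n,n)\asymp n^\sigma$ for large $n$, and
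\[
 \limsup_{S(\bN)\to\infty}\Delta_S(\bN)\log S(\bN)=(1+\kappa)e^{-2}.
\]
\end{theorem}

Appendix~\ref{app:power} gives the proof. As $\sigma\downarrow0$ we have $\kappa\to0$, which recovers the constant of Theorem~\ref{thm:main}. If each population yields about $n^{1/2}$ variants and about $n^{1/4}$ are shared, then $\kappa=1$ and the constant doubles. As $\sigma\uparrow\min\{\sigma_1,\sigma_2\}$ we have $\kappa\to\infty$. So dependence of order $1/\log S$ is impossible if the overlap has the same positive exponent as one of the populations.

\section{Discussion}

The obstruction found by \citet{Shen} depends neither on the Poisson assumption nor on exact factorization. If samples are finite and the shared pool is infinite, then discovery times are positively dependent across the populations at arbitrarily large sample sizes. The dependence can tend to zero, but only logarithmically. It is therefore much larger than the $S^{-1/2}$ fluctuations of the statistic for $S$ independent pairs. On the other hand, a suitably coupled pair of 3BPs needs no more dependence than this.

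Our results are asymptotic, and the lower bounds hold along a sequence of sample sizes that may have to be unbalanced (Remark~\ref{rem:balanced}). We have not found the best rate under balanced sampling alone. The constant $e^{-2}$ belongs to the Kolmogorov statistic, and the constants for rank correlations or mutual information remain open. So does the threshold for joint independence of three or more populations. Finally, the priors \eqref{eq:nu} were designed to be extremal, and we have not assessed their predictive performance.

\begin{thebibliography}{99}

\bibitem[Bai and Routh(2026)]{BaiRouth}
Bai, S. and Routh, V. (2026). Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399.

\bibitem[Blum et~al.(1961)]{BKR}
Blum, J.~R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \emph{Annals of Mathematical Statistics}, 32:485--498.

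\bibitem[Broderick et~al.(2012)]{BJP}
Broderick, T., Jordan, M.~I., and Pitman, J. (2012). Beta processes, stick-breaking and power laws. \emph{Bayesian Analysis}, 7:439--476.

\bibitem[Charpentier and Juri(2006)]{CJ}
Charpentier, A. and Juri, A. (2006). Limiting dependence structures for tail events, with applications to credit derivatives. \emph{Journal of Applied Probability}, 43:563--586.

\bibitem[Clayton(1978)]{Clayton}
Clayton, D.~G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika}, 65:141--151.

\bibitem[Engelke et~al.(2022)]{EIS}
Engelke, S., Ivanovs, J., and Strokorb, K. (2022). Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.

\bibitem[Ghilotti et~al.(2025)]{Ghilotti}
Ghilotti, L., Camerlenghi, F., Rigon, T., and Guindani, M. (2025). Bayesian nonparametric modeling of multivariate count data with an unknown number of traits. arXiv:2510.24526.

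\bibitem[Kallsen and Tankov(2006)]{KT}
Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas. \emph{Journal of Multivariate Analysis}, 97:1551--1572.

\bibitem[Klainerman(1980)]{Klainerman}
Klainerman, S. (1980). Global existence for nonlinear wave equations. \emph{Communications on Pure and Applied Mathematics}, 33:43--101.

\bibitem[Leisen and Lijoi(2011)]{LL}
Leisen, F. and Lijoi, A. (2011). Vectors of two-parameter Poisson--Dirichlet processes. \emph{Journal of Multivariate Analysis}, 102:482--495.

\bibitem[Masoero et~al.(2022)]{Masoero}
Masoero, L., Camerlenghi, F., Favaro, S., and Broderick, T. (2022). More for less: predicting and maximizing genomic variant discovery via Bayesian nonparametrics. \emph{Biometrika}, 109:17--32.

\bibitem[Oakes(1989)]{Oakes}
Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association}, 84:487--493.

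\bibitem[Shen et~al.(2024)]{Shen}
Shen, Y., Masoero, L., Schraiber, J.~G., and Broderick, T. (2024). Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154.

\bibitem[Stolf et~al.(2026)]{Stolf}
Stolf, F., Rigon, T., and Dunson, D.~B. (2026). Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180.

\bibitem[Teh and G\"or\"ur(2009)]{TG}
Teh, Y.~W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. In \emph{Advances in Neural Information Processing Systems 22}.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for Section~\ref{sec:fails}}\label{app:lower}

\subsection{A comparison lemma}

The following lemma drives both of our lower bounds.

\begin{lemma}[Comparison]\label{lem:comp}
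Let $\delta$ be a gauge. Let $F:[0,\infty)^2\to[0,\infty)$ be continuous and nondecreasing, and suppose it satisfies \cond{\delta}. For $r\ge1$ put
\[
 \eps(r):=e^2\delta(r)+r^{-5/4},\qquad
 h(r):=\int_1^r\exp\Bigl(-\int_1^u\eps\Bigr)\de u,\qquad
 m(r):=\sqrt r\,h'(r).
\]
There is an $r_1\ge16$ with the following property. Suppose that $r_1\le w\le z$, that $x,y\in[w,z]$, and that
\begin{equation}\label{eq:hyp}
 h(w)+h(z)=h(x)+h(y),\qquad
 \min\{h(z)-h(x),\,h(z)-h(y)\}\ge\max_{[w,z]}m .
\end{equation}
Then, for all $\bM\le\bN$,
\begin{equation}\label{eq:valid}
 F(\bN)=e^z,\quad F(M_1,N_2)\le e^x,\quad F(N_1,M_2)\le e^y
 \quad\Longrightarrow\quad F(\bM)\le e^w .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda$ with $\eps(r)\le\lambda/r$. Both $\eps$ and $h'$ are positive and nonincreasing, $h''=-\eps h'$, and
\begin{equation}\label{eq:slow}
 1\le h'(u)/h'(v)\le(v/u)^\lambda\qquad(1\le u\le v).
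\end{equation}
Implied constants below depend only on $\delta$. We take $r_1$ larger than the threshold $r_0$ in \cond{\delta}, and sufficiently large in terms of $\delta$.

A \emph{box} is a triple $(Z;X,Y)$ with $X,Y>0$, $Z<h(\infty)$ and $Z-X-Y\ge h(r_1)$. Its \emph{corner values} $z,x,y,w$ are defined by
\[
 h(z)=Z,\qquad h(x)=Z-X,\qquad h(y)=Z-Y,\qquad h(w)=Z-X-Y.
\]
Write $m^*:=\max_{[w,z]}m$. Call the box \emph{valid} if \eqref{eq:valid} holds for all $\bM\le\bN$. We must show that every box with $X,Y\ge m^*$ is valid.

\textbf{Step 1: gluing.} We claim that if $(Z;X_1,Y)$ and $(Z-X_1;X_2,Y)$ are valid, then so is $(Z;X_1+X_2,Y)$. Write $\Psi:=\exp\circ\,h^{-1}$. Suppose $\bM\le\bN$ and
\[
 F(\bN)=\Psi(Z),\qquad F(M_1,N_2)\le\Psi(Z-X_1-X_2),\qquad F(N_1,M_2)\le\Psi(Z-Y).
\]
By continuity there is an $s\in[M_1,N_1]$ with $F(s,N_2)=\Psi(Z-X_1)$. The first box, applied to $(s,M_2)\le\bN$, gives $F(s,M_2)\le\Psi(Z-X_1-Y)$. The second, applied to $\bM\le(s,N_2)$, then gives $F(\bM)\le\Psi(Z-X_1-X_2-Y)$. This proves the claim. By symmetry, boxes can also be glued in the other direction.

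\textbf{Step 2: unit boxes.} Put $a:=z-x$ and $b:=z-y$. We claim that a box is valid if $|a-1|\le z^{-1/3}$ and $|b-1|\le z^{-1/3}$. Let $d:=w-(z-a-b)$. Since $h(w)=h(z-a)+h(z-b)-h(z)$,
\[
 h(w)-h(z-a-b)=\int_0^a\!\!\int_0^b(\eps h')(z-u-v)\,\de v\,\de u\ \ge\ ab\,\eps(z)h'(z).
\]
In particular $d>0$. By concavity, the left side is at most $d\,h'(z-a-b)$. So \eqref{eq:slow} gives $d\ge ab\,\eps(z)(1-O(1/z))$. For large $r_1$ it follows that
\[
 d\,e^{-a-b}\ \ge\ e^{-2}\eps(z)-O(z^{-4/3})\ =\ \delta(z)+e^{-2}z^{-5/4}-O(z^{-4/3})\ \ge\ \delta(z).
\]
Under the hypotheses in \eqref{eq:valid}, Condition \cond{\delta} now yields
\[
 F(\bM)/F(\bN)\le e^{-a-b}+\delta(z)\le e^{-a-b}(1+d)\le e^{d-a-b}=e^{w-z}.
\]

\textbf{Step 3: boxes with $m^*\le X,Y\le2m^*$.} Choose $v\in[w,z]$ with $m(v)=m^*$. Then $h(z)-h(w)=X+Y\le4\sqrt v\,h'(v)$. By \eqref{eq:slow}, $h'\ge2^{-\lambda}h'(v)$ on $[1,2v]$. Hence $\min\{z,2v\}-w\le2^{\lambda+2}\sqrt v$. For large $r_1$ this forces $z<2v$ and $z-w=O(\sqrt v)$. Using \eqref{eq:slow} again,
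\[
 h'(r)=h'(v)\bigl(1+O(v^{-1/2})\bigr)\qquad\text{for all }r\in[w,z].
\]
Let $i:=\lfloor X/h'(v)\rfloor$ and $j:=\lfloor Y/h'(v)\rfloor$. Both are at least $\sqrt v-1$, so $X/i$ and $Y/j$ also equal $h'(v)(1+O(v^{-1/2}))$. Consider the boxes
\[
 \bigl(Z-kX/i-lY/j;\ X/i,\ Y/j\bigr),\qquad 0\le k<i,\quad 0\le l<j .
\]
Their corner values lie in $[w,z]\subset[r_1,2v]$. By the mean value theorem, each has $a,b=1+O(v^{-1/2})$. For large $r_1$ they are all valid by Step 2. Gluing along rows and then gluing the rows shows that $(Z;X,Y)$ is valid.

\textbf{Step 4: boxes with $X,Y\ge m^*$.} If a side exceeds $2m^*$, bisect that side. This produces two boxes of the kind glued in Step 1. The corner values of each half lie in $[w,z]$, so its own value of $m^*$ is no larger than before. Thus each half again has both sides at least its own $m^*$, and we may repeat. Every side that occurs is at least the minimum of $m$ over the original interval $[w,z]$, which is positive. So the procedure stops after finitely many bisections. The final boxes are valid by Step 3, and the original box is valid by Step 1.
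\end{proof}

\subsection{Interpolation and sampling}

For a gauge $\delta$, define
\[
 \delta^\sharp(r):=\delta(\max\{1,r-1\})+r^{-2}.
\]
This is again a gauge, and $\delta^\sharp(r)\ge\delta(r)+r^{-2}$. Moreover $\int_1^\infty(\delta^\sharp-\delta)\le\delta(1)+1$. In particular, $I(\delta^\sharp)=\infty$ if and only if $I(\delta)=\infty$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $H,H'$ be nonnegative and nondecreasing. Let $\bM\le\bN$, $H(\bN)>0$ and $0\le\eta<1$. Suppose $|H-H'|\le\eta H(\bN)$ at the four points appearing in \eqref{eq:D}. Then $|D_H(\bM,\bN)-D_{H'}(\bM,\bN)|\le6\eta$.
\end{lemma}

\begin{proof}
At each of these points $\bQ$,
\[
 \left|\frac{H'(\bQ)}{H'(\bN)}-\frac{H(\bQ)}{H(\bN)}\right|
 \le\frac{H'(\bQ)}{H'(\bN)}\cdot\frac{|H(\bN)-H'(\bN)|}{H(\bN)}+\frac{|H'(\bQ)-H(\bQ)|}{H(\bN)}\le2\eta .
\]
Equation \eqref{eq:D} involves three such ratios, all lying in $[0,1]$.
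\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $H$ be nondecreasing and of type (b) in Proposition~\ref{prop:det}, and let $F$ be its piecewise bilinear interpolation. Then $F$ is nondecreasing and of type (a). If $H$ satisfies \cond{\delta}, then $F$ satisfies \cond{\delta^\sharp}.
\end{lemma}

\begin{proof}
The function $F$ is nondecreasing and $L$-Lipschitz in each argument, and it vanishes on the axes. So $F(s,t)\le L\min\{s,t\}$, and $F$ is of type (a). Put $H'(\bQ):=H(\lceil Q_1\rceil,\lceil Q_2\rceil)$. Then $F\le H'\le F+2L$. When $F(\bN)$ is large, Lemma~\ref{lem:pert} gives
\[
 D_F(\bM,\bN)\le\delta(\log H'(\bN))+\frac{12L}{F(\bN)}\le\delta^\sharp(\log F(\bN)).\qedhere
\]
\end{proof}

Call $\Theta$ \emph{summable} if $L:=\max_p\sum_\ell\theta_{p,\ell}<\infty$. By the Borel--Cantelli lemmas, the conditional probability of (A) given $\Theta$ is one if $\Theta$ is summable and zero otherwise. For summable $\Theta$, put
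\[
 H_\Theta(\bN):=\E[S(\bN)\mid\Theta].
\]
One further sample raises $S$ by at most the number of variants in that sample. Hence $H_\Theta$ is of type (b), with this $L$.

\begin{lemma}[Sampling]\label{lem:samp}
Fix a summable $\Theta$. If $H_\Theta$ violates \cond{\delta^\sharp}, then $S$ violates \cond{\delta} with conditional probability one.
\end{lemma}

\begin{proof}
For $j\ge2$, choose $\bM_j\le\bN_j$ with $z_j:=\log H_\Theta(\bN_j)\ge j$ and $D_{H_\Theta}(\bM_j,\bN_j)>\delta^\sharp(z_j)$. Given $\Theta$, each $S(\bQ)$ with $\bQ\le\bN_j$ is a sum of independent Bernoulli variables, and its variance is at most $e^{z_j}$. By Chebyshev's inequality,
\[
 \mathbb P\bigl(|S(\bQ)-H_\Theta(\bQ)|>e^{3z_j/4}\mid\Theta\bigr)\le e^{-j/2}.
\]
Apply this at the four points determined by $\bM_j$ and $\bN_j$. By Borel--Cantelli and Lemma~\ref{lem:pert}, almost surely for all large $j$ we have $\log S(\bN_j)\ge z_j-1$ and
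\[
 D_S(\bM_j,\bN_j)>\delta(z_j-1)+z_j^{-2}-6e^{-z_j/4}\ge\delta(\log S(\bN_j)).\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:det} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
By Lemma~\ref{lem:interp}, it suffices to treat type (a). Suppose $H$ satisfies \cond{\delta}, and apply Lemma~\ref{lem:comp} with $F=H$. Since $I(\delta)=\infty$ and $r^{-5/4}$ is integrable, $h(\infty)=\infty$.

Fix $\bM$ with $H(\bM)>e^{r_1}$. As $H$ is continuous, nondecreasing and unbounded, for each large $z$ there is an $\bN\ge\bM$ with $H(\bN)=e^z$. Take $w=r_1$, and define $x=y$ by $h(x)=(h(z)+h(r_1))/2$. Then $x\to\infty$ as $z\to\infty$. Since $H$ is bounded on the two lines through $\bM$, we have $H(M_1,N_2)\le e^x$ and $H(N_1,M_2)\le e^y$ for large $z$.

It remains to check the inequality in \eqref{eq:hyp}. Because $h$ is concave and $h(1)=0$, for $16\le r\le z$ we have
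\[
 m(r)\le\frac{\sqrt r}{r-1}\,h(r)\le\frac{h(z)}3 .
\]
Also $h(z)-h(x)=(h(z)-h(r_1))/2\ge h(z)/3$ for large $z$. Lemma~\ref{lem:comp} now gives $H(\bM)\le e^{r_1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All events in the statement are measurable, since they are defined by countably many conditions on the counts. Condition on $\Theta$. If $\Theta$ is not summable, (A) fails almost surely. If $\Theta$ is summable and $H_\Theta$ is bounded, then \Bs{} fails almost surely, by monotone convergence. Otherwise $H_\Theta$ is unbounded and of type (b). By Proposition~\ref{prop:det} it violates \cond{\delta^\sharp}, and by Lemma~\ref{lem:samp} $S$ almost surely violates \cond{\delta}. Integrating over $\Theta$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:model}}\label{app:upper}

In this appendix, $\eps$ is a continuous nonnegative function satisfying \eqref{eq:eps}. Constants may depend on $\eps,\mu_1,\mu_2$ and may change from line to line. Subscripts $s,t$ denote partial derivatives.

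\subsection{Proof of Proposition~\ref{prop:upper}}

\textbf{Step 1: the rate measure.} Put $q:=-g'$. Then $q$ is positive and nonincreasing, and $q'=-\eps q$. From $g(\varphi)=g(s)+g(t)$ we get $\varphi<\min\{s,t\}$ and
\begin{equation}\label{eq:phi}
 \varphi_s=\frac{q(s)}{q(\varphi)}\in(0,1],\qquad
 \varphi_t=\frac{q(t)}{q(\varphi)}\in(0,1],\qquad
 \varphi_{st}=\eps(\varphi)\varphi_s\varphi_t\ge0 .
\end{equation}
Hence $K_{st}=(1+\eps(\varphi))\varphi_s\varphi_tK>0$. Also $K\to0$ when either argument tends to $-\infty$, while $K(s,\infty)=e^s$ and $K(\infty,t)=e^t$. So $K$ is the distribution function of a measure on $\R^2$ with positive density, and both marginals have distribution function $e^s$. In particular,
\begin{equation}\label{eq:lip}
 |K(s,t)-K(s',t')|\le|e^s-e^{s'}|+|e^t-e^{t'}| .
\end{equation}
Each $\log T_p$ is a decreasing diffeomorphism from $(0,1)$ onto $\R$. Thus \eqref{eq:nu} defines a measure on $(0,1)^2$ with a positive density and marginals $\mu_1,\mu_2$. These marginals have finite first moment and infinite mass, so (A), (B) and \Bs{} hold almost surely.

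\textbf{Step 2: the mean count.} Let $E_1,E_2$ be independent standard exponential variables, and put $G_p:=-\log E_p$. Define
\[
 J(s,t):=\E\,K(s+\sigma_1G_1,\,t+\sigma_2G_2),\qquad f:=\log J .
\]
For $N_1,N_2\ge1$, we abbreviate the values of $J$ and $\varphi$ at $(s_1(N_1),s_2(N_2))$ by $J[\bN]$ and $\varphi[\bN]$.

The variable $\xi_p:=1-e^{-E_p/N_p}$ satisfies $\mathbb P(\xi_p\le\theta)=1-(1-\theta)^{N_p}$. By \eqref{eq:mean}, \eqref{eq:nu} and Tonelli's theorem,
\[
 \E S(\bN)=\E\,K\bigl(\log T_1(\xi_1),\log T_2(\xi_2)\bigr).
\]
Since $\sigma_p<1$, we have $T_p(\theta)=(\alpha_p/\sigma_p)\theta^{-\sigma_p}+O(1)$ on $(0,1)$ and $(1-e^{-v})^{-\sigma_p}=v^{-\sigma_p}+O(1)$ on $(0,\infty)$. Therefore
\begin{equation}\label{eq:tail}
 T_p(\xi_p)=\exp\bigl(s_p(N_p)+\sigma_pG_p\bigr)+O(1),
\end{equation}
uniformly in $E_p$ and $N_p$. By \eqref{eq:lip},
\begin{equation}\label{eq:meanJ}
 \bigl|\E S(\bN)-J[\bN]\bigr|\le C .
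\end{equation}

\textbf{Step 3: derivatives of $f$.} Fix $(s,t)$. A tilde denotes evaluation at the random point $(s+\sigma_1G_1,t+\sigma_2G_2)$. Put
\[
 R:=|G_1|+|G_2|,\qquad W:=\tilde K/K,\qquad V_1:=\tilde\varphi_s/\varphi_s,\qquad V_2:=\tilde\varphi_t/\varphi_t .
\]
By \eqref{eq:phi}, $|\tilde\varphi-\varphi|\le R$ and $W\le\exp(\sigma_1G_1^++\sigma_2G_2^+)$. Also $W\ge1$ when $G_1,G_2\ge0$. Fix $\eta>0$ with $\max_p\sigma_p+\eta<1$. Then $\E W\ge(1-1/e)^2$ and $\E[We^{\eta R}]\le C$, uniformly in $(s,t)$. Hence
\begin{equation}\label{eq:fphi}
 |f-\varphi|\le C,
\end{equation}
and the tilted expectation $\E^*[\,\cdot\,]:=\E[W\,\cdot\,]/\E W$ satisfies $\E^*e^{\eta R}\le C$.

By \eqref{eq:phi},
\begin{equation}\label{eq:V}
 |\log V_1|\le\Bigl|\int_s^{s+\sigma_1G_1}\eps\Bigr|+\Bigl|\int_\varphi^{\tilde\varphi}\eps\Bigr|,
\end{equation}
and likewise for $V_2$. By \eqref{eq:eps}, the integral of $\eps$ over an interval of length at most $R$ is at most $2\lambda\log(1+R)$. So $V_p\le(1+R)^{4\lambda}$.

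The functions $K_s,K_t,K_{st}$ are at most $(1+\lambda)K$, so the bound on $W$ allows differentiation under the expectation. We obtain
\begin{equation}\label{eq:fs}
 0<f_s=\varphi_s\,\E^*V_1\le C\varphi_s,\qquad 0<f_t=\varphi_t\,\E^*V_2\le C\varphi_t,
\end{equation}
and $J_{st}/J=\varphi_s\varphi_t\,\E^*[(1+\eps(\tilde\varphi))V_1V_2]$. Consequently
\[
 \rho:=\frac{f_{st}}{f_sf_t}=\frac{\mathrm{Cov}^*(V_1,V_2)+\E^*[\eps(\tilde\varphi)V_1V_2]}{\E^*V_1\ \E^*V_2}.
\]
Now let $\varphi=\varphi(s,t)$ be large. On the event $\{R\le\varphi^{1/4}\}$, both intervals in \eqref{eq:V} lie in $[\varphi/2,\infty)$, because $s,t>\varphi$. So $V_p=1+O(\varphi^{-3/4})$ there. Off this event we use $V_p\le(1+R)^{4\lambda}$ and $\E^*e^{\eta R}\le C$, which make its contribution to the following expectations $O(\varphi^{-2})$. Thus
\[
 \E^*(V_p-1)^2=O(\varphi^{-3/2}),\qquad
 0\le\E^*[\eps(\tilde\varphi)V_1V_2]\le\max_{|u-\varphi|\le\varphi^{1/4}}\eps(u)+O(\varphi^{-7/4}).
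\]
By Cauchy--Schwarz, the covariance is $O(\varphi^{-3/2})$ and $\E^*V_p=1+O(\varphi^{-3/4})$. Hence
\begin{equation}\label{eq:rho}
 |\rho|\le\max_{|u-\varphi|\le\varphi^{1/4}}\eps(u)+O(\varphi^{-3/2}).
\end{equation}
This bound is uniform in $(s,t)$, however unbalanced the two arguments are.

\textbf{Step 4: the distance of $J$ from a product.} Let $(s',t')\le(s,t)$, with $z:=f(s,t)$ large. Put
\[
 a:=z-f(s',t),\qquad b:=z-f(s,t'),\qquad d:=f(s',t')-(z-a-b).
\]
For this pair of points, $D_J=e^{-a-b}(e^d-1)$. If $\max\{a,b\}>2\log z$, then both terms of \eqref{eq:D} lie in $[0,z^{-2}]$, so $|D_J|\le z^{-2}$.

Suppose instead that $a,b\le2\log z$. Since $\varphi_{st}\ge0$, \eqref{eq:fphi} gives $d\ge-4C$. So on the rectangle $[s',s]\times[t',t]$, both $f$ and $\varphi$ equal $z+O(\log z)$. By \eqref{eq:rho}, on this rectangle
\[
 |\rho|\le\bar\eps:=\max_{|u-z|\le\sqrt z/2}\eps(u)+Cz^{-3/2}=O(1/z).
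\]
We have $\partial_t\log f_s=\rho f_t$ and $\partial_s\log f_t=\rho f_s$. Integrating these identities gives, for $(u,v)$ in the rectangle,
\[
 f_s(u,v)f_t(u,v)=f_s(u,t)\,f_t(s,v)\,\bigl(1+O(z^{-1}\log z)\bigr).
\]
Now $d$ is the integral of $f_{st}=\rho f_sf_t$ over the rectangle. Hence $|d|\le\bar\eps\,ab\,(1+O(z^{-1}\log z))$. Since $ab\,e^{-a-b}\le e^{-2}$, it follows that $|D_J|\le e^{-2}\bar\eps\,(1+O(z^{-1}\log^2z))$. Combining the two cases,
\begin{equation}\label{eq:DJ}
 \Delta_J(s,t)\le e^{-2}\max_{|u-z|\le\sqrt z/2}\eps(u)+O(z^{-3/2}).
\end{equation}

\textbf{Step 5: concentration, uniformly in $\bN$.} For an integer $k\ge1$, say that $\bN$ has \emph{level} $k$ if $N_1,N_2\ge1$ and $k\le\varphi[\bN]<k+1$. A level can contain infinitely many points, so we bracket them.

Use the coordinates $(y_1,y_2)=(g(s),g(t))$, in which $\varphi=g^{-1}(y_1+y_2)$. All points of level $k$ lie in $(0,g(1)]^2$. For $r\ge1$ we have $q(r)\ge r^{-\lambda}$. By \eqref{eq:phi} and \eqref{eq:fs}, wherever $\varphi\ge1$,
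\[
 |\partial\varphi/\partial y_p|=1/q(\varphi)\le\varphi^\lambda,\qquad
 |\partial f/\partial y_p|\le C\varphi^\lambda .
\]
Cover $(0,g(1)]^2$ by $O(k^{2\lambda+4})$ half-open squares in $(0,\infty)^2$ of side $k^{-\lambda-2}$. Let $k$ be large, and consider a square containing a point of level $k$. On this square $\varphi$ stays in $[k-1,k+2]$, and $f$ varies by $O(k^{-2})$.

Let $\bN^-$ and $\bN^+$ be the coordinatewise infimum and supremum of the level-$k$ sample sizes that fall in the square. If a coordinate of $\bN^+$ is infinite, define $S(\bN^+)$ and $J[\bN^+]$ as monotone limits. The square is a product set, so $\bN^-$ falls in it and $\bN^+$ is an increasing limit of sample sizes that fall in it. By \eqref{eq:meanJ} and \eqref{eq:fphi}, for every level-$k$ point $\bN$ in the square,
\[
 \E S(\bN^\pm)=J[\bN]+O(k^{-2}e^k),\qquad J[\bN]\asymp e^k .
\]
Each $S(\bN^\pm)$ is Poisson. It therefore deviates from its mean by more than $k^{-2}e^k$ with probability $O(k^4e^{-k})$. These probabilities are summable over all squares and all $k$. Moreover $S(\bN^-)\le S(\bN)\le S(\bN^+)$. By Borel--Cantelli, almost surely there is a $k_0\ge2$ such that
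\begin{equation}\label{eq:conc}
 \bigl|S(\bN)-J[\bN]\bigr|\le Ck^{-2}e^k\qquad\text{for all $k\ge k_0$ and all $\bN$ of level $k$.}
\end{equation}

Next suppose $\varphi[\bN]<k_0$. Raise $N_1$ and $N_2$ alternately by one. Each step raises one $s_p(N_p)$, and hence $\varphi[\bN]$, by less than $1$. Also $\varphi[\bN]\to\infty$ along this path. So $\bN$ lies below a point of level $k_0$, and $S(\bN)$ and $J[\bN]$ are both at most $Ce^{k_0}$.

Consequently, if $r=\log S(\bN)$ is large, then $\bN$ has a large level $k$. By \eqref{eq:conc}, $r=\log J[\bN]+O(k^{-2})$. With \eqref{eq:fphi}, this gives the first bound in the proposition. The last two paragraphs also show that $|S(\bQ)-J[\bQ]|\le Ck^{-2}e^k$ for all $(1,1)\le\bQ\le\bN$, once $k$ is large in terms of $k_0$. If $\bM$ has a zero coordinate, then $D_S(\bM,\bN)=0$. So Lemma~\ref{lem:pert} gives
\[
 \Delta_S(\bN)\le\Delta_J(s_1(N_1),s_2(N_2))+O(k^{-2}).
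\]
Together with \eqref{eq:DJ}, this proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Choose a continuous $\eps\ge0$ that vanishes on $(-\infty,0]$ and satisfies
\[
 \eps(u)=e^2\delta(u+2\sqrt u)-u^{-5/4}\qquad\text{for all large }u .
\]
Since $\delta(r)\asymp1/r$, such a choice exists and obeys the first requirement in \eqref{eq:eps}.

For the second requirement, substitute $v=u+2\sqrt u$. For $u\ge1$ we have $\de u/\de v=(1+u^{-1/2})^{-1}\ge1-\sqrt{3/v}$. Therefore, for $r\ge3$,
\[
 \int_1^r\delta(u+2\sqrt u)\,\de u\ \ge\ \int_3^r\delta(v)\bigl(1-\sqrt{3/v}\bigr)\de v\ \ge\ \int_1^r\delta(v)\,\de v-O(1).
\]
Thus $\int_1^r\eps\ge e^2\int_1^r\delta-O(1)$, and $I(\delta)<\infty$ implies that $g$ is finite.

Take $\nu=\nu_\eps$. If $r$ is large and $|u-r|\le\sqrt r$, then $u+2\sqrt u\ge r$ and $u\le2r$. Hence $\eps(u)\le e^2\delta(r)-(2r)^{-5/4}$. By Proposition~\ref{prop:upper}, almost surely,
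\[
 \Delta_S(\bN)\le\delta(r)-e^{-2}(2r)^{-5/4}+Cr^{-3/2}\le\delta(r)
\]
whenever $r=\log S(\bN)$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

\subsection{Lower bound}

Condition on a value of $\Theta$ for which the event in the theorem has positive conditional probability. Then $\Theta$ is summable. Put $u_p(n):=\E[U_p(n)\mid\Theta]$. We first show that
\begin{equation}\label{eq:meanexp}
 \limsup_{n\to\infty}\frac{\log u_p(n)}{\log n}\le\sigma_p,\qquad
 \limsup_{n\to\infty}\frac{\log H_\Theta(n,n)}{\log n}\ge\sigma .
\end{equation}
If the first inequality fails, then $u_p(n_j)\ge n_j^{\sigma_p+\eta}$ for some $\eta>0$ and some $n_j\ge2^j$. The conditional variance of $U_p(n_j)$ is at most $u_p(n_j)$. By Chebyshev and Borel--Cantelli, almost surely $U_p(n_j)\ge u_p(n_j)/2$ for all large $j$. Then \eqref{eq:exponents} has conditional probability zero.

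If the second inequality fails, then $H_\Theta(n,n)\le n^{\sigma-2\eta}$ for some $\eta\in(0,\sigma/2)$ and all large $n$. By Markov and Borel--Cantelli, almost surely $S(2^j,2^j)\le2^{j(\sigma-\eta)}$ for all large $j$. Since $S$ is nondecreasing, \eqref{eq:exponents} again has conditional probability zero. This proves \eqref{eq:meanexp}. In particular, $H_\Theta$ is unbounded.

Fix $\kappa'\in(0,\kappa)$, and put $\delta(r):=(1+\kappa')e^{-2}/r$. We claim that $H_\Theta$ violates \cond{\delta^\sharp}. Suppose not. By Lemma~\ref{lem:interp}, the interpolation $F$ of $H_\Theta$ satisfies \cond{\delta^{\sharp\sharp}}. Apply Lemma~\ref{lem:comp} with the gauge $\delta^{\sharp\sharp}$. There $\eps(r)-(1+\kappa')/r$ is integrable. So, for some $A>0$, as $r\to\infty$,
\[
 h'(r)\sim A\kappa'r^{-1-\kappa'},\qquad
 \bar h(r):=h(\infty)-h(r)\sim Ar^{-\kappa'},\qquad
 m(r)=O(r^{-\kappa'-1/2}).
\]
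Since $\kappa'<\kappa$, we have $\sigma_1^{-\kappa'}+\sigma_2^{-\kappa'}>\sigma^{-\kappa'}$. We may therefore choose $\beta_p>\sigma_p$ with
\[
 \beta:=\bigl(\beta_1^{-\kappa'}+\beta_2^{-\kappa'}\bigr)^{-1/\kappa'}<\sigma .
\]
For large $n$, take $\bM=(n,n)$, $x=\beta_1\log n$, $y=\beta_2\log n$ and $z=n$. Define $w$ by
\[
 \bar h(w)=\bar h(x)+\bar h(y)-\bar h(z).
\]
Then $w\le\min\{x,y\}$ and $w\sim\beta\log n$. Both $h(z)-h(x)$ and $h(z)-h(y)$ have order $(\log n)^{-\kappa'}$, whereas $\max_{[w,z]}m=O((\log n)^{-\kappa'-1/2})$. So \eqref{eq:hyp} holds for large $n$.

Since $F(\bM)\le Ln<e^n$ and $F$ is unbounded, there is an $\bN\ge\bM$ with $F(\bN)=e^z$. By \eqref{eq:meanexp},
\[
 F(n,N_2)\le u_1(n)\le e^x,\qquad F(N_1,n)\le u_2(n)\le e^y .
\]
Lemma~\ref{lem:comp} gives $H_\Theta(n,n)\le e^w=n^{\beta+o(1)}$. This contradicts \eqref{eq:meanexp} and proves the claim.

By Lemma~\ref{lem:samp}, $S$ almost surely violates \cond{\delta}. So the limit superior in the theorem is at least $(1+\kappa')e^{-2}$. Let $\kappa'\uparrow\kappa$ along a sequence, and integrate over $\Theta$. \qed

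\subsection{Attainment}

Take $\eps(r)=(1+\kappa)/r$ for $r\ge1$, and $\eps(r)=(1+\kappa)\max\{r,0\}$ for $r\le1$. Then \eqref{eq:eps} holds, with $g(r)=r^{-\kappa}/\kappa$ for $r\ge1$. For large $s$ and $t$ we therefore have $\varphi(s,t)=(s^{-\kappa}+t^{-\kappa})^{-1/\kappa}$. Recall that $s_p(n)=\sigma_p\log n+O(1)$ and that $\varphi$ is Lipschitz. The equation defining $\kappa$ then gives
\[
 \varphi(s_1(n),s_2(n))=\sigma\log n+O(1).
\]
By Proposition~\ref{prop:upper}, almost surely under $\mathrm{PPP}(\nu_\eps)$, we have $S(n,n)\asymp n^\sigma$ for large $n$ and
\[
 \limsup_{S(\bN)\to\infty}\Delta_S(\bN)\log S(\bN)\le(1+\kappa)e^{-2}.
\]
By \eqref{eq:tail} with $N_p=n$, the count $U_p(n)$ is Poisson with mean
\[
 \E T_p(\xi_p)=(\alpha_p/\sigma_p)\,\Gamma(1-\sigma_p)\,n^{\sigma_p}+O(1).
\]
Chebyshev and Borel--Cantelli along $n=2^j$, followed by monotonicity, give $U_p(n)\asymp n^{\sigma_p}$ for large $n$ almost surely. So \eqref{eq:exponents} holds almost surely. The lower bound, with $\Delta_S\ge\Delta_S^+$, supplies the reverse inequality. \qed

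\end{document}
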